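\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\rw}{\mathrm{rw}}
\newcommand{\ii}{\mathrm{i}}

\title{\textbf{Exactly unbiased stochastic gradients for spectral risks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which spectral risks have a stochastic gradient in the ordinary sense: an estimator that is exactly unbiased for every data distribution, has bounded second moment, and reads one sample on average. Let the spectral density $\sigma$ be Lipschitz near its two endpoints and otherwise arbitrary. If loss gradients have a bounded $r$th moment, $2\le r<\infty$, such an estimator exists if and only if $\sigma$ is absolutely continuous with $\sigma'\in L^{r/(r-1)}$. If loss gradients are bounded, one can be obtained by reweighting a mini-batch if and only if $\sigma$ is absolutely continuous with $\int\sigma'\log(1+\sigma')<\infty$. Hence every Lipschitz spectral risk can be minimized by plain stochastic gradient descent, under finite variance and on any separable Hilbert space. CVaR has no such estimator of any kind. At tail probability $\alpha$, with bounded gradients, the smallest second moment compatible with bias $\epsilon$ is of order $\alpha^{-1}\log^2(1/\epsilon)$.
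\end{abstract}

\tableofcontents

\section{Introduction}

The expected loss is easy to optimize because the gradient at one random example is an unbiased estimate of the gradient of the risk. Spectral risks \cite{acerbi} lose this property. They weight an example according to its rank in the unknown loss distribution, and an estimated rank produces a biased gradient.

This obstacle has shaped the algorithms for these risks. Holland and Haress \cite{hh} avoid gradients, and prove a sample complexity of $O(\epsilon^{-8})$ on $\mathbb{R}^d$ for Lipschitz spectra. They also propose a faster first-order procedure without a guarantee, and ask about extensions to Hilbert spaces. Other methods tolerate a small bias, or maintain the losses of an entire training set. We ask a prior question: for which spectra can the bias be removed exactly, at constant expected cost?

In section \ref{sec:upper} we construct an estimator that draws a mini-batch of random size, sorts it by loss, and returns a weighted sum of the gradients. It is unbiased for every Lipschitz spectrum and for many rougher ones. In section \ref{sec:lower} we prove matching impossibility results, which lead to the characterization in Theorem \ref{thm:main} and to the optimal bias trade-off for CVaR in Theorem \ref{thm:cvar}.

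\section{Related work}

\paragraph{Optimizing spectral risks}
Mehta et al.\ \cite{mehta1} study the bias of mini-batch gradients. They and later authors \cite{mehta2,ge} give convergent algorithms for a fixed training set, using state whose size grows with that set. For CVaR one can add a threshold variable and optimize a lifted objective \cite{ru}, but this does not estimate the gradient of the risk at a given parameter. The closest work is that of Levy et al.\ \cite{levy}. Their multilevel estimator for CVaR and $\chi^2$ objectives is unbiased for a finite-batch surrogate, and its cost and second moment bounds grow logarithmically as the surrogate approaches the risk.

\paragraph{Removing bias by randomization}
Sampling one term of a series and dividing by its probability is a standard device \cite{mcleish,rhee}. Blanchet et al.\ \cite{bgp} apply it to smooth functions of means, and to quantiles under assumptions on the distribution. The Bernoulli factory literature relates the smoothness of a function of a coin's bias to the cost of simulating or estimating it \cite{nacu,koskela}. We use the randomization of \cite{mcleish,rhee}, together with the familiar fact that a Poisson sample size makes exponentials exactly estimable \cite{beskos}. What is new is a joint treatment of all levels, which succeeds in the critical case where level-by-level bounds are not summable.

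\paragraph{Lower bounds}
The sequential information inequality of Wolfowitz \cite{wolfowitz} underlies our lower bound for finite $r$. It does not rule out CVaR with bounded gradients. For that case we use higher derivatives of the likelihood, as in Bhattacharyya's bounds, and apply them separately to each scale of the sample size.

\section{Preliminaries}

\subsection{Setup}

Let $\HH\neq\{0\}$ be a real separable Hilbert space and let $L(w;Z)$ be a random loss, $w\in\HH$. A \emph{spectral density} is a non-decreasing, right-continuous $\sigma:(0,1)\to[0,\infty)$ with integral one. The spectral risk is $R_\sigma(w)=\int_0^1F_w^{-1}(u)\sigma(u)\,du$, where $F_w$ is the distribution function of the loss. Throughout, $r\in[2,\infty]$, $p=r/(r-1)\in[1,2]$, and $\sigma\in L^p$. Constants $C,c>0$, and those implied by $\asymp$, depend only on $r$.

Fix $w$, and let $P$ be the law of $(L,X)=(L(w;Z),\nabla L(w;Z))$. We break ties between losses with independent uniform variables $\xi$, and set $U=F_w(L-)+\xi\,(F_w(L)-F_w(L-))$. Then $U$ is uniform on $(0,1)$. It is not observed, but sorting a sample by $(L,\xi)$ sorts it by $U$ almost surely. For $f\in L^p(0,1)$ define
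\[
\theta_f(P)=\E[f(U)X].
\]
Let $\PP_r$ be the set of all laws on $\mathbb{R}\times\HH$ under which $\|X\|$ has $L^r$ norm at most one. Each is realized by the affine loss $L+\langle w,X\rangle$ at $w=0$.

An \emph{oracle} is a randomized procedure that reads independent pairs $(L_i,X_i)\sim P$, stops at a stopping time $N\ge0$, and returns $Y\in\HH$. Its \emph{cost}, \emph{second moment} and \emph{bias} for $f$ are the suprema over $\PP_r$ of $\E N$, $\E\|Y\|^2$ and $\|\E Y-\theta_f(P)\|$. It is a \emph{reweighting} oracle if $Y=\sum_{i\le N}a_iX_i$, where $N$ and the real weights $a_i$ depend only on the losses and on internal randomness. Define
\[
V_r(f)^2=\inf\{\text{second moment of an unbiased oracle for $f$ with cost at most }1\},
\]
with $\inf\emptyset=\infty$. Define $V_r^{\rw}(f)\ge V_r(f)$ in the same way using reweighting oracles.

\subsection{Basic properties}

The vector $\theta_\sigma$ is what a first-order method needs. The following standard fact covers convex losses ($\lambda=0$) and smooth non-convex ones.

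\begin{lem}\label{lem:grad}
Suppose that the losses and $\|X\|$ are in $L^r$, and that for all $w'$,
$L(w';Z)\ge L(w;Z)+\langle X,w'-w\rangle-\frac\lambda2\|w'-w\|^2$. Then
$R_\sigma(w')\ge R_\sigma(w)+\langle\theta_\sigma(P),w'-w\rangle-\frac\lambda2\|w'-w\|^2$.
\end{lem}
\begin{proof}
The rearrangement inequality gives $R_\sigma(w')\ge\E[\sigma(U)L(w';Z)]$, with equality at $w'=w$. Multiply the hypothesis by $\sigma(U)$ and take expectations.
\end{proof}

Normalizing the cost to one loses nothing, and oracles can be added.

\begin{lem}\label{lem:rules}
An unbiased oracle for $f$ with cost at most $M\ge1$ and second moment $v$ gives $V_r(f)^2\le Mv$. If $f=\sum_jf_j$ in $L^p$, then $V_r(f)\le\sum_jV_r(f_j)$. Both statements also hold for reweighting oracles.
\end{lem}
\begin{proof}
For the first, run the oracle with probability $1/M$ and multiply its output by $M$; otherwise return $0$. For the second, take oracles with second moments $v_j$, run the $j$th with probability proportional to $\sqrt{v_j}$, and divide by that probability.
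\end{proof}

\section{Unbiased gradients on Hilbert spaces}\label{sec:upper}

\paragraph{Gradient estimator}
Let $f$ be absolutely continuous on $[0,1]$, with cosine series $\sum_{k\ge0}c_k\cos(\pi ku)$. Fix a smooth $\psi:\mathbb{R}\to[0,1]$, supported in $[1/2,2]$, with $\sum_{l\ge0}\psi(2^{-l}k)=1$ for $k\ge1$. Put $c_{l,k}=\psi(2^{-l}k)c_k$, except that $c_{0,0}=c_0$, and define
\begin{equation}\label{eq:weights}
n_l=40\cdot4^l,\qquad f_l(u)=\sum_kc_{l,k}\cos(\pi ku),\qquad
a_l(j)=\sum_kc_{l,k}\operatorname{Re}\Big(1+\frac{\ii\pi k}{n_l}\Big)^{j}.
\end{equation}
Then $\sum_lf_l=f$ uniformly. If $j$ is Poisson with mean $n_lu$, then $a_l(j)$ has mean exactly $f_l(u)$. This suggests Algorithm \ref{alg}, which has cost at most one and uses the losses only through their order.

\begin{algorithm}[t]
\caption{Unbiased estimate of $\theta_f$.}\label{alg}
\begin{algorithmic}
\State \textbf{inputs:} weights (\ref{eq:weights}), and positive numbers $(q_l)_{l\ge0}$ with $\sum_lq_l\le1$.
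\State Select level $l$ with probability $q_l/n_l$. If no level is selected, return $0$.
\State Draw $N\sim\mathrm{Poisson}(n_l)$ examples and sort them by increasing loss, breaking ties at random.
\State Let $X_{(1)},\dots,X_{(N)}$ be their gradients in that order.
\State \textbf{return:} $Y=q_l^{-1}\sum_{j=1}^Na_l(j-1)X_{(j)}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Technical conditions}
For $g$ on $(0,1)$, with $g^*$ the decreasing rearrangement of $|g|$, write
\[
\|g\|_{(r)}=\|g\|_p\quad(r<\infty),\qquad \|g\|_{(\infty)}=\int_0^1g^*(t)\log(e/t)\,dt.
\]
The latter is the norm of $L\log L$. It is finite exactly when $\int|g|\log(1+|g|)<\infty$.

To treat unbounded spectra, cut $(0,1)$ at the points $2^{-j}$ and $1-2^{-j}$, $j\ge1$. For each resulting \emph{cell} $I$, put
\[
g_I(x)=|I|\,\sigma'(\inf I+|I|x),\qquad d_I=|I|^{1/2-1/r}\|g_I\|_{(r)}.
\]
If $\sigma$ is not locally absolutely continuous on $(0,1)$, set every $d_I=\infty$.

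\begin{thm}[Exact unbiasedness at unit cost]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(a)] If $f$ is absolutely continuous and $\|f'\|_{(r)}<\infty$, there are $(q_l)$, depending only on $f$ and $r$, such that Algorithm \ref{alg} satisfies
\[
\E Y=\theta_f(P),\qquad\E\|Y\|^2\le C\big(|f(0)|+\|f'\|_{(r)}\big)^2\qquad\text{for all }P\in\PP_r.
\]
For $r=2$ one can take $q_l=\frac18\,2^{-l/2}+\frac12\|f_l'\|_2^2/\|f'\|_2^2$, with $0/0=0$.
\item[(b)] Every spectral density satisfies $V_r^{\rw}(\sigma)\le C(1+\sum_Id_I)$.
\end{enumerate}
\end{thm}

The proofs of this and the later theorems are in the appendix.

\paragraph{Sample complexity}
Let $\sigma$ be $\lambda_\sigma$-Lipschitz, let the losses be square integrable, and let $\E\|\nabla L(w;Z)\|^2\le G^2$ for all $w$. Algorithm \ref{alg} is linear in the gradients, so its second moment is at most $K^2=C(1+\lambda_\sigma)^2G^2$. By Lemma \ref{lem:grad}, guarantees that need only unbiased subgradients with bounded second moment now apply to $R_\sigma$ unchanged.

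For convex losses on a closed convex set of diameter $\Delta$, $T$ steps of averaged projected gradient descent give expected excess risk at most $K\Delta/\sqrt T$. They use at most $T$ samples in expectation, in any dimension, and keep no information about the loss distribution between steps. For smooth non-convex losses with risk bounded below, the $O(\epsilon^{-4})$ bound of \cite{davis} for stationarity of the Moreau envelope applies. These statements use gradients, whereas the guarantee of \cite{hh} uses loss values alone. Since ties are allowed, they also cover a finite training set, with bounds independent of its size.

\paragraph{Comparison with the multilevel literature}
For a Lipschitz spectrum, the natural bound on the second moment of a correction using $n$ samples is $O(1/n)$. This is the critical case of \cite{rhee}: the resulting bound $\sum_l1/q_l$ diverges whenever the cost $\sum_lq_l$ is finite. Our proof shows that one distribution cannot be unfavorable at all levels at once. For $r=2$ this is Bessel's inequality. For larger $r$ we obtain the $q_l$ from Grothendieck's inequality.

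\begin{rmk}
The fast estimator of \cite{hh} is biased even when $F_w$ is known. Its mean is then $\theta_\sigma+\E[L\,\sigma'(F_w(L))F_w'(L)X]$. For their exponential spectrum, the second term is positive for any positive loss $w+Z$ with a density.
\end{rmk}

\section{Matching lower bounds}\label{sec:lower}

The next theorem allows data-dependent stopping. Parts (a) and (c) also allow any non-linear use of the gradients.

\begin{thm}\label{thm:lower}
Let $\sigma$ be a spectral density.
\begin{enumerate}
\item[(a)] For $r<\infty$, $V_r(\sigma)\ge c\sup_Id_I$.
\item[(b)] For $r=\infty$, $V^{\rw}_\infty(\sigma)\ge c\sup_Id_I$.
\item[(c)] If $V_\infty(\sigma)<\infty$, then for every $x\in(0,1)$ the function $u\mapsto\log(1/|u-x|)$ is integrable near $x$ with respect to the measure $d\sigma$.
\end{enumerate}
\end{thm}

Taking $X$ constant shows that also $V_r(\sigma)\ge1$. The upper and lower bounds thus differ only by a sum versus a supremum over cells. This difference does not affect finiteness when $\sigma$ is regular at the endpoints.

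\begin{thm}[Characterization]\label{thm:main}
Let $\sigma$ be a spectral density that is Lipschitz near $0$ and near $1$.
\begin{enumerate}
\item[(a)] For $2\le r<\infty$,
\[
V_r(\sigma)<\infty\iff V_r^{\rw}(\sigma)<\infty\iff\sigma\text{ is absolutely continuous and }\sigma'\in L^{r/(r-1)}.
\]
\item[(b)] For bounded gradients,
\[
V_\infty^{\rw}(\sigma)<\infty\iff\sigma\text{ is absolutely continuous and }\int_0^1\sigma'\log(1+\sigma')<\infty.
\]
\item[(c)] If $\sigma$ has a jump, then $V_\infty(\sigma)=\infty$. If $\sigma$ consists of finitely many convex or concave pieces, the condition in (b) is also equivalent to $V_\infty(\sigma)<\infty$.
\end{enumerate}
\end{thm}

The bounds also treat unbounded spectra. For $\sigma(u)\propto(1-u)^{-a}$ with $0<a<1/p$, we have $d_I\asymp|I|^{1/2-1/r-a}$ near $1$, with constants depending on $a$. So for finite $r$, $V_r(\sigma)$ is finite if $a<1/2-1/r$ and infinite if $a>1/2-1/r$.

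For CVaR some bias is unavoidable, and its price can be computed. We measure bias relative to $\|\sigma\|_p=\alpha^{-1/r}$, the largest possible norm of $\theta_\sigma$.

\begin{thm}[The price of small bias for CVaR]\label{thm:cvar}
Let $\sigma=\alpha^{-1}\ind_{[1-\alpha,1)}$ with $\alpha\le1/2$, and let $0<\epsilon\le c$. Among all oracles with cost at most one and bias at most $\epsilon\alpha^{-1/r}$, the infimum of the second moment is of order
\[
\alpha^{-1-2/r}\epsilon^{-2/(r-1)}\quad(2\le r<\infty),\qquad\alpha^{-1}\log^2(1/\epsilon)\quad(r=\infty).
\]
Reweighting oracles attain these orders.
\end{thm}

In the bounds of \cite{levy}, the cost and the second moment each carry one logarithm. Theorem \ref{thm:cvar} shows that their product must carry two, for any estimator whose gradient bias is uniformly small. This concerns gradient estimation, and does not restrict methods that optimize a lifted objective.

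\section{Concluding remarks}

Whether a spectral risk has an ordinary stochastic gradient is decided by the integrability of $\sigma'$. Lipschitz spectra have one under finite variance alone, while CVaR has none even for bounded gradients.

Two cases remain open. Our bounds leave a gap when $d_I$ is bounded but not summable toward an endpoint. For $r=\infty$ and spectra with infinitely many changes of convexity, we do not know whether non-linear oracles can improve on the $L\log L$ condition. We have not optimized constants or evaluated the estimator empirically, and the batch size is controlled only in expectation.

\appendix
\section{Detailed proofs}

\subsection{Proofs from section \ref{sec:upper}}

We first record a standard consequence of Grothendieck's inequality \cite{pisier}. That inequality says that for finitely many integrable real functions $k_l$, and vectors $e_l$ and $e(u)$ in the unit ball of a Hilbert space,
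\[
\sum_l\int k_l(u)\langle e_l,e(u)\rangle\,du\le2\max_{\omega_l=\pm1}\int\Big|\sum_l\omega_lk_l\Big|.
\]

\begin{lem}\label{lem:factor}
Suppose that $\|\sum_{l\le k}\omega_lg_l\|_p\le A$ for all $k$ and all signs $\omega_l$. Then there are $q_l\ge0$ with $\sum_lq_l\le1$ such that, with $0/0=0$,
\[
\sum_l\frac1{q_l}\Big\|\int_0^1g_lm\Big\|^2\le4A^2
\]
for every $m:(0,1)\to\HH$ with $\|m\|_r\le1$.
\end{lem}
\begin{proof}
We may take $\HH=\ell^2$. Fix $k$, and let $\mathcal{X}$ be the closed convex hull of the vectors $x(m)=(\|\int g_lm\|^2)_{l\le k}$ with $\|m\|_r\le1$. A convex combination $\sum_i\beta_ix(m_i)$ equals $x(m)$ for the direct sum $m=\bigoplus_i\sqrt{\beta_i}\,m_i$, and $\|m\|_r\le1$ because $r\ge2$. Apply Grothendieck's inequality with $k_l(u)=g_l(u)\|m(u)\|$, and then H\"older's inequality. This gives $\sum_l\sqrt{x_l}\le2A$ on $\mathcal{X}$.

For $\eta>0$, let $x^*$ maximize $\sum_l\sqrt{x_l+\eta}$ on $\mathcal{X}$, with value $S\le2A+(k+1)\sqrt\eta$. First-order optimality gives $\sum_l(x_l+\eta)/\sqrt{x_l^*+\eta}\le S$ on $\mathcal{X}$. So $q_l=\sqrt{x_l^*+\eta}/S$ satisfies $\sum_{l\le k}x_l/q_l\le S^2$. Take $\eta=k^{-4}$, pass to a subsequence along which every $q_l$ converges, and use Fatou's lemma.
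\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $m(u)=\E[X\mid U=u]$, so that $\|m\|_r\le1$, and let $D=\|f'\|_{(r)}$. For a batch at level $l$, write $T_l=n_l^{-1}\sum_ja_l(j-1)X_{(j)}$. Then
\begin{equation}\label{eq:total}
\E\|Y\|^2=\sum_l\frac{n_l}{q_l}\E\|T_l\|^2.
\end{equation}
We will have $q_0\ge1/8$. The coefficient $c_0$ adds to $T_0$ a term with second moment at most $2c_0^2$, and $|c_0|\le|f(0)|+D$. So in bounding (\ref{eq:total}) we may assume $c_0=0$.

\paragraph{Step 1: exact moments of one batch}
Write $n=n_l$, and let $(\Pi_u)$ be a Poisson counting process of rate $n$. For $u\le v$ and complex $z,z'$, independence of increments gives
\[
\E\big[(1+z/n)^{\Pi_u}(1+z'/n)^{\Pi_v}\big]=e^{zu+z'v}e^{uzz'/n}.
\]
Expand the last factor and use linearity. We get $\E a_l(\Pi_u)=f_l(u)$ and, for $b\in\{0,1\}$,
\begin{equation}\label{eq:poisson}
\E[a_l(\Pi_u)a_l(\Pi_v+b)]=\sum_{s\ge0}\frac{u^s}{s!\,n^s}f_l^{(s)}(u)\Big(f_l^{(s)}(v)+\frac bnf_l^{(s+1)}(v)\Big).
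\end{equation}
The pairs $(U_i,X_i)$ in the batch form a Poisson process. The weight of a point is $a_l$ evaluated at the number of points with smaller $U$. Since $a_l$ grows at most exponentially, the Mecke formulas for single points and for pairs \cite[Ch.~4]{last} apply. They give $\E T_l=\int f_lm=\theta_{f_l}(P)$ and
\[
\E\|T_l\|^2=\frac1n\E\big[\|X\|^2a_l(\Pi_U)^2\big]+2\iint_{u<v}\langle m(u),m(v)\rangle\,\E[a_l(\Pi_u)a_l(\Pi_v+1)]\,du\,dv,
\]
with $\Pi$ independent of $(U,X)$.

Let $\tau_s$ have distribution function $t^s$ on $[0,1]$, with $\tau_0=0$. Then $\min(u,v)^s$ is the probability that $\tau_s<u$ and $\tau_s<v$. Define $p^*$ by $1/p^*=1/p-1/2=1/2-1/r$, and put $g_{l,s}=2^{l(1-s)}f_l^{(s)}$. Substituting (\ref{eq:poisson}) and using H\"older's inequality,
\begin{equation}\label{eq:batch}
n_l\E\|T_l\|^2\le\sum_{s\ge0}\frac1{s!}\Big(4^{-l}\|g_{l,s}\|_{p^*}^2+2^{1-l}\|g_{l,s}\|_p\|g_{l,s+1}\|_p+40\,\E\Big\|\int_{\tau_s}^1g_{l,s}m\Big\|^2\Big).
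\end{equation}

\paragraph{Step 2: bounds on the frequency bands}
Extend $f$ evenly to the circle $\mathbb{R}/2\mathbb{Z}$. Then $g_{l,s}$ is obtained from $f'$ by the Fourier multiplier $k\mapsto\phi_s(2^{-l}k)$, where $\phi_s(y)=(\ii\pi y)^{s-1}\psi(|y|)$. The function $\phi_s$ and its first three derivatives are bounded by $C^{s+1}$.

We use the periodic Mikhlin theorem: if $|y|^j|\Phi^{(j)}(y)|\le A$ for $0\le j\le3$, the multiplier $\Phi$ has norm at most $CA$ on $L^p$ for $1<p\le2$, and from $L\log L$ to $L^1$. See \cite[Chs.~4 and 6]{grafakos}; the endpoint follows from the $O(1/(p-1))$ growth of the $L^p$ norm by extrapolation \cite[Ch.~XII]{zygmund}. Applied to $\Phi=\sum_{l\le k}\omega_l\phi_s(2^{-l}\cdot)$, it gives
\begin{equation}\label{eq:signs}
\Big\|\sum_{l\le k}\omega_lg_{l,s}\Big\|_p\le C^{s+1}D\qquad\text{whenever }|\omega_l|\le1.
\end{equation}
The kernel of the single multiplier $\phi_s(2^{-l}\cdot)$ has $L^2$ norm at most $C^{s+1}2^{l/2}$. Young's inequality therefore gives $\|g_{l,s}\|_{p^*}\le C^{s+1}2^{l/2}D$. Hence the first two terms in (\ref{eq:batch}), summed over $s$, are at most $C2^{-l}D^2$.

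\paragraph{Step 3: choosing the level probabilities}
For each $s$, apply Lemma \ref{lem:factor} to (\ref{eq:signs}) to obtain $(q_{l,s})_l$. Set
\[
q_l=\tfrac18\,2^{-l/2}+\sum_{s\ge0}2^{-s-2}q_{l,s},
\]
so that $\sum_lq_l\le1$. The law of $\tau_s$ does not depend on $l$, and $\|m\ind_{(\tau_s,1)}\|_r\le1$. We can therefore sum over $l$ inside the expectation in (\ref{eq:batch}). This yields
\[
\E\|Y\|^2\le CD^2\sum_l2^{-l/2}+CD^2\sum_s\frac{C^s}{s!}\le CD^2.
\]
In particular $Y$ is integrable, and $\E Y=\sum_l\theta_{f_l}(P)=\theta_f(P)$.

For $r=2$, extend a test function $m$ by zero to the circle. Let $m_l$ be its part with frequencies $2^{l-1}<|k|<2^{l+1}$. Then $\|\int g_{l,s}m\|\le C^{s+1}\|f_l'\|_2\|m_l\|_2$. Moreover $\sum_l\|m_l\|_2^2\le2\|m\|_2^2$ and $\sum_l\|f_l'\|_2^2\le\|f'\|_2^2$. So $q_{l,s}=\|f_l'\|_2^2/\|f'\|_2^2$ works for every $s$. This proves (a).

\paragraph{Step 4: rescaling to the tails}
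For a cell $I$ to the right of $1/2$, let $\sigma_I(u)=\int_{I\cap(0,u)}\sigma'$. For a cell to the left, let $\sigma_I(u)=-\int_{I\cap(u,1)}\sigma'$. Then $\sigma=\sigma(1/2)+\sum_I\sigma_I$ in $L^p$, and $\sigma(1/2)\le2$. By Lemma \ref{lem:rules} it suffices to prove $V_r^{\rw}(\sigma_I)\le Cd_I$. Reversing the order of the losses if necessary, assume that $I$ has endpoints $1-1/M$ and $1-1/(2M)$, with $M\ge2$.

From a group of $M$ examples keep the one with the largest $U$, and call it $(U^+,X^+)$. Then $(U^+)^M$ is uniform, its order across groups is observable, and $\|X^+\|$ has $L^r$ norm at most $M^{1/r}$. Define $\varphi(u^M)=\sigma_I(u)/(Mu^{M-1})$. Then
\[
\E[\varphi((U^+)^M)X^+]=\E[\varphi(U^M)MU^{M-1}X]=\theta_{\sigma_I}(P).
\]
The function $\sigma_I$ vanishes for $u\le1-1/M$, and $u^{M-1}\in[1/4,1]$ on the remaining range. There,
\[
|\varphi'(u^M)|\le C\big(M^{-2}\sigma_I'(u)+M^{-1}\|g_I\|_1\big).
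\]
Consequently $\varphi(0)=0$ and $\|\varphi'\|_{(r)}\le C\|g_I\|_{(r)}/M$. Running Algorithm \ref{alg} for $\varphi$ on group maxima has cost at most $M$ and second moment at most $CM^{2/r-2}\|g_I\|_{(r)}^2$. Lemma \ref{lem:rules} gives $V_r^{\rw}(\sigma_I)\le CM^{1/r-1/2}\|g_I\|_{(r)}\le Cd_I$.
\end{proof}

\subsection{Proofs from section \ref{sec:lower}}

All the lower bounds use one family of laws. Let $J=(1/8,7/8)$. For $|t|\le1/16$, let $L$ have density $1+8t$ on $(0,1/8)$, density $1$ on $J$, and density $1-8t$ on $(7/8,1)$. Let $X$ be $m(L)$ times a fixed unit vector, where $m$ is real, vanishes outside $J$, and has $\|m\|_r\le1$. Call this law $P_{t,m}\in\PP_r$. We project all vectors onto that unit vector, so the target is
\begin{equation}\label{eq:target}
\theta_f(P_{t,m})=\int_Jf(u+t)m(u)\,du.
\end{equation}
Consider an oracle with $\E N\le\nu$ and $\E Y^2\le v$ on this family, and put $B=\sqrt{\nu v}$. We allow $\nu<1$. Split its mean according to the sample size:
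\[
A_l=\{4^{l-1}<N\le4^l\},\qquad\Theta_l(t)=\E_t[Y\ind_{A_l}],\qquad l\ge0.
\]
The event $N=0$ contributes a constant independent of $t$, which is zero for a reweighting oracle.

\begin{lem}\label{lem:levels}
Each $\Theta_l$ is a polynomial. For an absolute constant $C_0\ge1$, its Taylor coefficients $\Theta_{l,s}(t)=\Theta_l^{(s)}(t)/s!$ satisfy
\[
\sum_l2^{l(1-s)}|\Theta_{l,s}(t)|\le C_0^{s+1}B\qquad(s\ge0,\ |t|\le1/16).
\]
\end{lem}
\begin{proof}
The density is affine in $t$. So the likelihood ratio of $t+h$ against $t$, up to time $N$, is $\prod_{i\le N}(1+h\zeta_i)=\sum_sh^se_s(N)$, where under $t$ the $\zeta_i$ are independent, centered, and bounded by $16$. Thus $\Theta_l$ is a polynomial and $\Theta_{l,s}(t)=\E_t[Y\ind_{A_l}e_s(N)]$. By Cauchy--Schwarz it suffices to show
\begin{equation}\label{eq:es}
\sum_l4^{l(1-s)}\E_t[\ind_{A_l}e_s(N)^2]\le C^{s+1}\E_tN.
\end{equation}
For $s=0$ this follows from $4^l\le4N$ on $A_l$. For $s=1$ it follows from Wald's second identity.

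For $s\ge2$, let $\tau=\min(N,4^l)$ and $S=\sum_{i\le\tau}\zeta_i$. For complex $h$,
\[
\Big|\prod_{i\le\tau}(1+h\zeta_i)\Big|\le\exp\big(|h||S|+128|h|^2\tau\big).
\]
Cauchy's estimate on the circle $|h|=(|S|/s+16\sqrt\tau)^{-1}$ gives $|e_s(\tau)|\le e^{s+1/2}(|S|/s+16\sqrt\tau)^s$; the case $\tau=0$ is trivial. Burkholder's inequality \cite{burkholder} bounds the $L^{2s}$ norm of a martingale by $2s-1$ times that of its square function. Hence $\|S\|_{2s}\le32s\|\sqrt\tau\|_{2s}$, and $\E_te_s(\tau)^2\le C^s\E_t\tau^s$. Finally $\tau=N$ on $A_l$, and
\[
\sum_l4^{l(1-s)}\min(N,4^l)^s\le\sum_l\min(4^l,N^24^{-l})\le3N.
\]
This proves (\ref{eq:es}).
\end{proof}

Define $G_l(t)=\sum_s(2C_0)^{-s}2^{l(1-s)}|\Theta_{l,s}(t)|$ and $\kappa=1/(4C_0)$. The lemma and Taylor's formula give
\begin{equation}\label{eq:G}
\sum_lG_l(t)\le CB,\qquad|\Theta_l^{(j)}(t+h)|\le C2^{l(j-1)}G_l(t)\quad(j=0,1,2;\ |h|\le\kappa2^{-l}).
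\end{equation}
In particular, $\sum_l\Theta_l$ converges uniformly on $[-1/16,1/16]$.

\begin{prop}\label{prop:core}
Let $f$ be non-decreasing and right-continuous, with Stieltjes measure $\mu$. Suppose the oracle estimates (\ref{eq:target}) with bias at most $\epsilon$ on the whole family. Let $x\in[1/4,3/4]$ and $h_j=16^{-j-1}$.
\begin{enumerate}
\item[(i)] $\|f(\cdot+t)-f\|_{L^p(J)}\le CB|t|+2\epsilon$ for $|t|\le1/16$.
\item[(ii)] If $r=\infty$, then for every $k\ge1$,
\[
\sum_{j=1}^k\mu\big((x-h_j/6,\,x+h_j/6)\big)\le CB+10\epsilon/h_k+\mu(J).
\]
\item[(iii)] If $r=\infty$, $\epsilon=0$ and the oracle is a reweighting oracle, then on $(x-1/64,x+1/64)$ the measure $\mu$ has a density with $L\log L$ norm at most $CB$.
\end{enumerate}
\end{prop}

\begin{proof}
We take the three claims in turn.

\paragraph{Step 1: first differences}
By Lemma \ref{lem:levels} with $s=1$, the map $t\mapsto\E_tY$ is $CB$-Lipschitz. Compare it with (\ref{eq:target}) and take the supremum over $m$. This proves (i).

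\paragraph{Step 2: second differences on a Cantor set}
Let $t=\sum_{j=1}^kb_jh_j$, with independent uniform digits $b_j\in\{-1,0,1\}$. Let $t^{j,b}$ be $t$ with its $j$th digit replaced by $b$. Its law is at most three times the law of $t$. Write $D_j\varphi=\varphi(t^{j,1})-2\varphi(t^{j,0})+\varphi(t^{j,-1})$.

If $h_j\le\kappa2^{-l}$, bound $D_j\Theta_l$ using the second derivative in (\ref{eq:G}). Otherwise bound its three terms separately. In both cases, averaging over the digits,
\[
h_j^{-1}\E|D_j\Theta_l|\le C\min\{2^lh_j,(2^lh_j)^{-1}\}\,\E G_l(t).
\]
Sum over $j$ and $l$ and account for the bias. Writing $\theta(t)$ for (\ref{eq:target}), every admissible $m$ satisfies
\begin{equation}\label{eq:cantor}
\sum_{j\le k}h_j^{-1}\E|D_j\theta|\le CB+5\epsilon/h_k.
\end{equation}

For each $j\le k$ and each possible prefix $y=\sum_{i<j}b_ih_i$, let $E_{j,y}=x-y+[h_j/4,3h_j/4]$. These intervals lie in $J$. They are disjoint, because the intervals whose prefix extends $y$ by the digit $b$ all lie within $h_j/15$ of $x-y-bh_j$. So $m=\sum_{j,y}\omega_{j,y}\ind_{E_{j,y}}$ is admissible for any signs, which we choose independently and uniformly.

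Fix the digits and $j$, and let $y$ be the actual prefix. The average of $|D_j\theta|$ over the signs is at least the absolute value of the coefficient of $\omega_{j,y}$. With $\rho=\sum_{i>j}b_ih_i$, so that $|\rho|\le h_j/15$, the negative of this coefficient is
\[
\int_{x+\rho+h_j/4}^{x+\rho+3h_j/4}\Big(\mu\big((z-h_j,z]\big)-\mu\big((z,z+h_j]\big)\Big)\,dz.
\]
Here $z-x\in(h_j/6,5h_j/6)$. So the integral is at least
\[
\frac{h_j}2\Big(\mu\big((x-h_j/6,\,x+h_j/6)\big)-\mu\big((x+h_j/6,\,x+2h_j]\big)\Big).
\]
The subtracted intervals are disjoint subsets of $J$ as $j$ varies. Averaging (\ref{eq:cantor}) over the signs proves (ii).

\paragraph{Step 3: a square function bound}
Partition $J$ into intervals $J_i$ of equal length $\delta$. A superscript $i$ will indicate the choice $m=\ind_{J_i}$. For a reweighting oracle, $N$ does not depend on $m$, and $Y$ is linear in $m$. Apply Lemma \ref{lem:levels} to all the functions $\sum_i\pm\ind_{J_i}$. For all $k$ and all signs $\omega_l$, this gives
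\[
\sum_i\Big|\sum_{l\le k}\omega_l2^{l(1-s)}\Theta^i_{l,s}(t)\Big|\le C_0^{s+1}B.
\]
Average over $\omega$ using Khintchine's inequality, and let $k\to\infty$. Then sum over $s$ with weights $(2C_0)^{-s}$, using Minkowski's inequality, and integrate over $t$. We obtain
\begin{equation}\label{eq:square}
\sum_iS_i\le CB,\qquad S_i=\int_{-1/16}^{1/16}\Big(\sum_lG_l^i(t)^2\Big)^{1/2}dt.
\end{equation}

\paragraph{Step 4: from the square function to $L\log L$}
We use two facts about the real Hardy space $H^1(\mathbb{R})$.
\begin{itemize}
\item Suppose that for each dyadic interval $Q$, a $C^1$ function $A_Q$ is supported in the concentric triple $3Q$, has integral zero, and satisfies $|A_Q|\le\lambda_Q$ and $|A_Q'|\le\lambda_Q/|Q|$. Then $\|\sum_QA_Q\|_{H^1}\le C\|(\sum_Q\lambda_Q^2\ind_Q)^{1/2}\|_1$, with convergence in $H^1$ if the right side is finite. This is the molecular estimate of \cite[\S3]{fj} for $\dot F^{0}_{1,2}=H^1$.
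\item If $g\in H^1$ is non-negative on an open interval, its $L\log L$ norm on a compact subinterval is at most $C\|g\|_{H^1}$, with $C$ depending on the two intervals \cite{stein69}, \cite[Ch.~III]{stein93}.
\end{itemize}

Let $\Psi_i(t)=\int_{J_i}f(u+t)\,du$. Unbiasedness gives $\Psi_i=\sum_l\Theta_l^i$. Let $\chi$ be smooth, equal to one on $[-1/24,1/24]$, and supported in $[-1/20,1/20]$. Fix a power of two $\kappa'\le\min(\kappa/2,1/200)$. At level $l$, take a smooth partition of unity $(\chi_Q)$ indexed by the dyadic intervals of length $\kappa'2^{-l}$. We take $\chi_Q$ supported in $3Q$, with $|\chi_Q^{(j)}|\le C|Q|^{-j}$ for $j\le2$.

Put $A_Q=(\chi\chi_Q\Theta_l^i)'$. It vanishes unless $Q\subset[-1/16,1/16]$. For such $Q$, (\ref{eq:G}) shows that the first fact applies with $\lambda_Q=C\inf_QG_l^i$. The $A_Q$ sum to $(\chi\Psi_i)'$ as distributions, so $\|(\chi\Psi_i)'\|_{H^1}\le CS_i$. Also $\Psi_i'(t)=\mu(J_i+t)\ge0$ almost everywhere. By the second fact, $t\mapsto\mu(J_i+t)$ has $L\log L$ norm at most $CS_i$ on $[-1/32,1/32]$.

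For small $\delta$, at least $1/(64\delta)$ of the $J_i$ have left endpoint within $1/64$ of $x$. By (\ref{eq:square}), one of them has $S_i\le CB\delta$. Thus $y\mapsto\mu((y,y+\delta])/\delta$ has $L\log L$ norm at most $CB$ on $(x-1/64,x+1/64)$. As $\delta\to0$, these functions converge to $\mu$ as distributions. They are uniformly integrable, so a subsequence converges weakly in $L^1$. The limit is a density of $\mu$, and it obeys the same bound by weak lower semicontinuity of the norm. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take an unbiased oracle for $\sigma$ with cost at most one and second moment $v$. Fix $\beta\in(0,1]$, and let $P=P_{t,m}$. Define $P'$ as follows. With probability $\beta$, draw $(L,X)\sim P$ and output $(L,\beta^{-1/r}X)$. Otherwise output a loss uniform on $(-1,0)$ and a zero gradient. Then $P'\in\PP_r$ and
\begin{equation}\label{eq:mix}
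\theta_\sigma(P')=\beta^{1-1/r}\theta_f(P),\qquad f(u)=\sigma(1-\beta+\beta u).
\end{equation}
Simulate the oracle on $P'$ and divide its output by $\beta^{1-1/r}$. By Wald's identity, this reads at most $\beta$ samples from $P$ on average. It preserves the reweighting property. So Proposition \ref{prop:core} applies to $f$ with $\epsilon=0$ and $B=\beta^{1/r-1/2}\sqrt v$.

For a cell $I$ to the right of $1/2$, choose $\beta=4|I|$. Then the closure of $I$ corresponds to $[1/2,3/4]$, and $g_I(x)=\frac14f'(\frac12+\frac x4)$. Cells on the left are treated by reflection.

If $p>1$, part (i) bounds the difference quotients of $f$ in $L^p(J)$. Since $f$ is monotone, it is absolutely continuous on $J$, with $\|f'\|_{L^p(J)}\le CB$. Varying $I$ shows that $\sigma$ is locally absolutely continuous, and that $d_I\le C\sqrt v$. This is (a). Part (iii), applied to a fixed finite cover of $[1/2,3/4]$, gives (b) in the same way.

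For (c), let $k\to\infty$ in part (ii). The left side stays bounded, and $\mu(J)<\infty$. Since the $h_j$ decrease geometrically, $\log(1/|u-x|)$ is $\mu$-integrable near $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose $\sigma$ is absolutely continuous. Near the endpoints $\|g_I\|_{(r)}=O(|I|)$, so $\sum_Id_I$, $\sup_Id_I$ and $\|\sigma'\|_{(r)}$ are finite together. If $\sigma$ is not absolutely continuous, then $d_I=\infty$. Theorems \ref{thm:upper} and \ref{thm:lower} now give (a) and (b).

For (c), suppose $V_\infty(\sigma)<\infty$. Theorem \ref{thm:lower}(c) excludes atoms of $d\sigma$, so $\sigma$ is continuous. If it has finitely many convex or concave pieces, it is then absolutely continuous. On each side of an interior breakpoint $x$, the derivative is monotone and integrable, so $\sigma'(u)=O(1/|u-x|)$. Theorem \ref{thm:lower}(c) makes $\sigma'\log(1+\sigma')$ integrable near $x$. Away from the breakpoints, $\sigma'$ is bounded.
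\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cvar}]
For the upper bound, replace the jump of $\sigma$ by a linear ramp on $[1-\alpha-\alpha\epsilon^p,\,1-\alpha+\alpha\epsilon^p]$. The resulting spectral density is within $\epsilon\alpha^{-1/r}$ of $\sigma$ in $L^p$. By H\"older's inequality, an unbiased oracle for it has the permitted bias for $\sigma$. The ramp meets at most two cells, each of length $\asymp\alpha$. On each, $g_I\le C/(\alpha\epsilon^p)$, with support of measure at most $C\epsilon^p$. Hence
\[
d_I\le C\alpha^{-1/2-1/r}\epsilon^{1-p}\quad(r<\infty),\qquad d_I\le C\alpha^{-1/2}\log(1/\epsilon)\quad(r=\infty).
\]
Apply Theorem \ref{thm:upper}(b), noting that $p-1=1/(r-1)$.

For the lower bound, take an admissible oracle with second moment $v$, and use (\ref{eq:mix}) with $\beta=2\alpha$. Divide the output by $2^{1-1/r}\alpha^{-1/r}$. This gives an oracle for $f=\ind_{[1/2,1)}$ on the family $P_{t,m}$, with bias at most $\epsilon$ and $B\le C\alpha^{1/2+1/r}\sqrt v$.

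If $r<\infty$, Proposition \ref{prop:core}(i) reads $t^{1/p}\le CBt+2\epsilon$ for $0<t\le1/16$. Taking $t=(4\epsilon)^p$ gives $B\ge c\epsilon^{1-p}$. If $r=\infty$, use part (ii) with $x=1/2$ and the largest $k$ such that $h_k\ge\epsilon$. It gives $k\le CB+11$, so $B\ge c\log(1/\epsilon)$ for small $\epsilon$. Solving for $v$ completes the proof.
\end{proof}

\end{document}
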